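# Limits of trustworthy comparison of heterogeneous treatment effect estimators under low smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2024) compares two heterogeneous treatment effect (HTE) estimators through a confidence interval for their relative error. With accurate nuisance estimators, its length is of order $D/\sqrt n$, where $D$ is the $L_2$ distance between the two candidates. We ask how short a uniformly valid interval can be when such accuracy is unavailable. We assume bounded outcomes, overlap, and an unknown covariate density on $[0,1]^d$ that is bounded above and below. The propensity score and the outcome regressions have Hölder exponents $\beta_e,\beta_\mu\le1$, with $s=\beta_e+\beta_\mu<d/2$. If a candidate has root mean squared error at most $\varepsilon$, the optimal expected length is

$$D\cdot\min\{\varepsilon+n^{-4s/(4s+3d)},\ n^{-s/d}\}$$

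up to a factor $n^{o(1)}$. The rate is sharp up to constants when $s<d/4$ and $\varepsilon$ is polynomially smaller than $n^{-s/d}$. The upper bound holds for all bounded candidates and needs no knowledge of $\varepsilon$. The lower bound holds whenever the accurate candidate lies well inside the Hölder class and the difference of the candidates has comparable $L_1$ and $L_2$ norms. For such candidates and $s<d/4$, naming an exactly correct candidate with statistical confidence takes polynomially more data than merely picking it.

## 1 Introduction

Different learning algorithms often give different estimates of a heterogeneous treatment effect (HTE), and a test dataset is then used to choose between them. Individual effects are never observed, so this choice is itself an inference problem. Gao (2024) proposed solving it with a confidence interval for the *relative error*, the difference between the candidates' mean squared errors (their *absolute errors*). A winner is named only if the interval excludes zero. The interval has length of order $D/\sqrt n$, where $D$ is the distance between the candidates and $n$ is the test size.

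This guarantee requires the product of the errors in the estimated propensity score and outcome regressions to be $o_p(n^{-1/2})$. For Lipschitz nuisance functions, the usual nonparametric rates meet this requirement only in dimension one. Without it, one might still hope to recognize a candidate that is very accurate. The difficulty is that the interval must also be valid when both candidates are poor.

In this paper, we determine how far this hope can be realized. The nuisance functions have Hölder exponents $\beta_e,\beta_\mu\le1$ with sum $s<d/2$, and the covariate density is known only to be bounded above and below. Under two regularity conditions on the candidates (Theorem 4.1), the shortest uniformly valid interval has length $D\rho_n(\varepsilon)$, up to a factor $n^{o(1)}$, where

$$\rho_n(\varepsilon):=\min\{\varepsilon+\varepsilon_n,\ n^{-s/d}\},\qquad \varepsilon_n:=n^{-4s/(4s+3d)},\tag{1}$$

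and $\varepsilon^2$ bounds the absolute error of the accurate candidate. Thus an accurate candidate permits a polynomially shorter interval exactly when $s<d/4$. In that case the precision attainable for the relative error is governed by the absolute error, down to the floor $\varepsilon_n$, which we determine up to constants.

The floor arises because accuracy has to be verified from groups of four nearby units. Our interval uses such groups. Our lower bound constructs two populations, in only one of which a candidate is exactly correct, that smaller groups cannot tell apart.

**Organization.** Section 2 sets up the problem and reviews related work. Section 3 constructs the interval. Section 4 gives the lower bound and its consequences for selection and for the average treatment effect. Section 5 lists open directions. Proofs are in the appendix.

## 2 Formulation and background

### 2.1 Potential outcome model

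The test data are i.i.d. units $Z_i=(X_i,W_i,Y_i)$, $1\le i\le n$, with covariates $X_i\in[0,1]^d$, treatment $W_i\in\{0,1\}$ and outcome $Y_i=Y_i(W_i)$. Write $e(x)=P(W=1\mid X=x)$ and $\mu_w(x)=E[Y\mid X=x,W=w]$. Under unconfoundedness, the HTE is $\tau=\mu_1-\mu_0$.

Let $H(\beta,L)$ be the set of functions $v$ with $|v(x)-v(x')|\le L|x-x'|_\infty^\beta$ for all $x,x'$.

**Assumption 2.1 (Boundedness and overlap).** $|Y|\le1$ and $\eta\le e\le1-\eta$, where $0<\eta<1/2$.

**Assumption 2.2 (Covariate density).** $X$ has a density $f$ with $\underline f\le f\le\bar f$, where $0<\underline f<1<\bar f$.

**Assumption 2.3 (Smoothness).** $e\in H(\beta_e,L)$ and $\mu_0,\mu_1\in H(\beta_\mu,L)$, where $\beta_e,\beta_\mu\in(0,1]$ and $L>0$.

Let $\mathcal P$ be the set of laws satisfying these assumptions, whose constants are known, and put $s=\beta_e+\beta_\mu$. The noise distribution may depend on $(X,W)$, as in the nonparametric model for which Gao (2024) states efficiency. We do not claim our lower bound for the submodel with additive independent noise.

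### 2.2 Relative error and honest intervals

The candidates $\hat\tau_1,\hat\tau_2$ are built independently of the test data. We treat them as given measurable functions bounded by $2$, which may change with $n$. Put $g=\hat\tau_1-\hat\tau_2$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Lebesgue $L_2$ and $L_1$ norms, and assume $D=\|g\|>0$. The absolute and relative errors are

$$\phi(\hat\tau_j)=E[(\hat\tau_j(X)-\tau(X))^2],\qquad \delta=\phi(\hat\tau_1)-\phi(\hat\tau_2)=E[g^2]-2E[g(\tau-\hat\tau_2)].\tag{2}$$

Let $\phi_{\min}=\min_j\phi(\hat\tau_j)$.

Fix $\alpha\in(0,1/4)$. An interval $I$ computed from the test data is *honest* if $P(\delta\in I)\ge1-\alpha$ for every $P\in\mathcal P$. Its length is denoted $|I|$.

### 2.3 Literature

**Relative error.** Guo, Li, Tian and Wu (2025) extend the root-$n$ interval of Gao (2024) to misspecified outcome models, given a correct working model for the propensity score. We study a regime in which no honest root-$n$ interval exists.

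**Low smoothness.** The relative error is essentially a weighted average treatment effect. For averages of this kind with $s<d/2$, Robins et al. (2008, 2009) obtained the minimax rate $n^{-2s/(2s+d)}$ when the covariate density is known or smooth enough. Double cross-fitting (Newey and Robins, 2018) needs no density smoothness, and attains $n^{-s/d}$ for the expected conditional covariance (McClean et al., 2024). For $s<d/4$, our rate $\varepsilon_n$ lies strictly between these two. Hou and Li (2026) show that a rough density also slows pointwise HTE estimation, relative to the rate of Kennedy et al. (2024).

**Homogeneity and adaptation.** Homogeneity is known to speed up point estimation, through close pairs (Robins et al., 2008) or shared strata (Zeng et al., 2024). Kwon and Sun (2025) construct intervals from a user-supplied bound on effect heterogeneity. Our interval must remain valid with no such bound. Conditionally on covariates and treatments, Armstrong and Kolesár (2021) show that honest intervals over Lipschitz classes have little room to adapt. Our analysis is unconditional and uses the smoothness of the propensity score.

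**Borrowed tools.** Setting a confidence radius by estimating a squared norm is standard (Robins and van der Vaart, 2006; see Aronow and Lopatto, 2026, for adaptive sets under rough designs). Four-point statistics within bins appear in conditional independence testing (Canonne et al., 2018; Neykov et al., 2021). The lower bound uses correlated sign perturbations as in Robins et al. (2009), and moment matching with Poissonization as in Wu and Yang (2016).

To our knowledge, the upper and lower bounds at the rate $\varepsilon+\varepsilon_n$ are new. We claim no novelty for the exponents $s/d$ and $2s/(2s+d)$, but we prove the statements about them that we use.

## 3 Intervals that adapt to the absolute error

### 3.1 Construction via four-point statistics

Let $\mathcal H=\{u\in H(\beta_\mu,2L):|u|\le2\}$, which contains $\tau$. For a reference function $u\in\mathcal H$,

$$\delta=E[g(\hat\tau_1+\hat\tau_2-2u)]-2E[g(\tau-u)].\tag{3}$$

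We estimate the first term by its sample mean $\hat\delta_u$, and we bound the size of the second.

Partition $[0,1]^d$ into cubes $Q$ of side $h$, and put $R_i=Y_i-W_iu(X_i)$. For two units in the same cube, the mean of $(W_1-W_2)(R_1-R_2)$ is proportional to the local average of $\tau-u$, up to $O(h^s)$. However, such pairs occur at a frequency proportional to the square of the local density, which cannot be learned when $nh^d\ll1$. Summing the contrasts therefore gives an average with the wrong weights. For an average of *squares*, the wrong weights cost only a constant factor. Estimating a square takes two pairs in one cube.

To allow irregular candidates, define on each cube

$$g_Q=\Big(h^{-d}\int_Qg^2\Big)^{1/2},\qquad w_\pm(x)=1+\frac{\max\{\pm g(x),0\}}{g_Q},$$

with $w_\pm=1$ if $g_Q=0$. Then, almost everywhere on $Q$,

$$g=g_Q(w_+-w_-),\qquad w_\pm\ge1,\qquad\text{and}\qquad\int_Qw_\pm^2\le4h^d.\tag{4}$$

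Put $D^\pm_{ij}=w_\pm(X_i)w_\pm(X_j)(W_i-W_j)(R_i-R_j)$ and

$$\hat S_u=\frac{h^{-3d}}{n(n-1)(n-2)(n-3)}\sum_{i,j,k,l}\big(D^+_{ij}D^+_{kl}+D^-_{ij}D^-_{kl}\big).$$

The sum runs over ordered quadruples of distinct units that lie in a common cube. With $h=1/\lceil n^{4/(4s+3d)}\rceil$, define

$$I(u)=\Big[\hat\delta_u\pm C_0\|g\|\big(\max\{\hat S_u,0\}^{1/2}+h^s\big)\Big].\tag{5}$$

The constant $C_0$ depends only on $\alpha$ and the model constants, and is chosen in Proposition B.3.

**Algorithm 1 (Adaptive relative error interval).**

1. Compute the double cross-fit interval $I_0$ of Proposition B.4. If $s>d/4$, output $I=I_0$ and stop.
2. For $j=1,2$, let $u_j$ be the $L_2$ projection of $\hat\tau_j$ onto $\mathcal H$.
3. Output $I=I_0\cap I(u_1)\cap I(u_2)$.

### 3.2 Coverage and length

**Theorem 3.1.** *Suppose $s<d/2$. For $n\ge n_0$ and any candidates bounded by $2$, the interval of Algorithm 1 is honest. Moreover, for every $P\in\mathcal P$,*

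$$E_P|I|\le C\|g\|\min\Big\{\phi_{\min}^{1/2}+\varepsilon_n,\ \Big(\frac{\log n}{n}\Big)^{s/d}\Big\}.$$

The length is proportional to $\|g\|$, so the interval keeps the advantage for similar candidates that Gao (2024) emphasizes.

## 4 Lower bound and consequences

### 4.1 Optimal length

**Theorem 4.1.** *Suppose that*

- *(a) $s<d/2$;*
- *(b) $\hat\tau_2\in H(\beta_\mu,L/2)$ and $|\hat\tau_2|\le1/2$;*
- *(c) $\|g\|\le K\|g\|_1$ for a constant $K\ge1$.*

*Then for $n\ge n_0$, every $\varepsilon\ge0$ and every honest interval $I$,*

$$\sup_{P\in\mathcal P:\ \phi(\hat\tau_2)\le\varepsilon^2}E_P|I|\ \ge\ \exp\big(-C\sqrt{\log n}\big)\,\|g\|\,\rho_n(\varepsilon).$$

*Suppose in addition that*

- *(d) $s<d/4$ and $\varepsilon\le n^{-r}$ for a fixed $r>s/d$.*

*Then the right side can be replaced by $c\|g\|(\varepsilon+\varepsilon_n)$.*

The theorem applies to every pair of candidates satisfying (b) and (c). Condition (b) leaves room for the true effect to equal $\hat\tau_2$ and to move away from it. Condition (c) excludes differences concentrated on a vanishing part of the population. No smoothness is required of $\hat\tau_1$.

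Under these conditions, Theorems 3.1 and 4.1 have three implications.

- (i) The length $\|g\|/\sqrt n$ is unattainable, even over the laws at which $\hat\tau_2$ is exactly correct.
- (ii) For $d/4\le s<d/2$, the optimal length is $\|g\|n^{-s/d+o(1)}$, however accurate the candidate is.
- (iii) For $s<d/4$ and $\varepsilon_n\le\varepsilon\le n^{-r}$, it is of order $\|g\|\varepsilon$. This is what Cauchy–Schwarz in (2) would give if the absolute error were known. In this range, targeting the relative error directly gains at most a constant factor over that bound.

### 4.2 Selecting the winner with confidence

A selection rule names one candidate or abstains. Call it *trustworthy* if, for every $P\in\mathcal P$, it names a strictly worse candidate with probability at most $\alpha$.

**Corollary 4.2.** *Suppose $s<d/4$ and $n\ge n_0$.*

- *(i) Some trustworthy rule names the better candidate with probability at least $1-2\alpha$ at every $P\in\mathcal P$ with $\|g\|\ge C(\phi_{\min}^{1/2}+\varepsilon_n)$.*
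- *(ii) If (b) and (c) hold and $\|g\|\le c\varepsilon_n$, then every trustworthy rule names $\hat\tau_2$ with probability at most $2\alpha$ at some $P\in\mathcal P$ with $\tau=\hat\tau_2$.*
- *(iii) If $\|g\|\ge Cn^{-2s/(2s+d)}$, then some rule, not required to be trustworthy, names the correct candidate with probability at least $1-\alpha$ at every $P\in\mathcal P$ with $\tau\in\{\hat\tau_1,\hat\tau_2\}$.*

For example, take Lipschitz nuisance functions in dimension $d=16$, an exactly correct candidate, and a competitor at distance $D$. A test size of order $D^{-5}$ suffices to pick the correct one. Order $D^{-7}$ is necessary and sufficient to name it with confidence. An honest interval of nonrandom length needs $D^{-8+o(1)}$ units to become shorter than the relative error.

### 4.3 Beyond relative error

Take $\hat\tau_1\equiv1$ and $\hat\tau_2\equiv0$, so that $\delta=1-2E[\tau(X)]$. The theorems then concern the average treatment effect. For $s<d/4$, its optimal honest interval has worst-case expected length $n^{-s/d+o(1)}$ over $\mathcal P$. Over the laws with $\tau\equiv0$, the optimal length has exact order $n^{-4s/(4s+3d)}$, and Algorithm 1 attains both rates at once.

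## 5 Discussions

Under low smoothness and an unknown covariate density, the optimal precision for the relative error depends on the absolute error through (1). For $s<d/4$, statistical confidence then has a polynomial cost in test size. Several questions remain.

- We restrict to Hölder exponents at most one, and do not use extra smoothness of $\tau$. Either extension seems to require statistics and priors on two spatial scales.
- Outside condition (d), our bounds differ by a factor of at most $\exp(C\sqrt{\log n})$, which we have not removed.
- The interval uses the model constants and Chebyshev's inequality. Practical use would need sharper calibration, and we have not studied it empirically.

## Appendix A: Notations

The positive constants $c,C,n_0$ depend only on $d,\beta_e,\beta_\mu,L,\eta,\underline f,\bar f,\alpha$, and on $K$ and $r$ where these appear. They do not depend on $P$, $\varepsilon$ or the candidates, and may change between occurrences.

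In each proof, $1/h$ is an integer and $Q$ ranges over the grid cubes of side $h$. Integrals are with respect to Lebesgue measure. Total variation distance is denoted $\mathrm{TV}$.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

**Lemma B.1 (Pair contrast).** *Let $u$ be bounded, $R_i=Y_i-W_iu(X_i)$ and $\Delta=\tau-u$. With primes denoting evaluation at $x'$,*

$$E[(W_1-W_2)(R_1-R_2)\mid X_1=x,X_2=x']=e(1-e')\Delta+e'(1-e)\Delta'+(e-e')(\mu_0-\mu_0').$$

*Proof.* We have $E[R\mid X,W]=\mu_0+W\Delta$. The case $(W_1,W_2)=(1,0)$ contributes $e(1-e')(\Delta+\mu_0-\mu_0')$. The case $(0,1)$ contributes $e'(1-e)(\Delta'+\mu_0'-\mu_0)$. The other two cases contribute zero. ∎

**Lemma B.2 (Variance).** *Let $k\le4$, $n\ge8$ and $nh^d\le1$. Let $w\ge0$ satisfy $\int_Qw^2\le4h^d$ for all $Q$. Suppose that, almost everywhere,*

$$|G(z_1,\dots,z_k)|\le h^{-(k-1)d}\sum_Qc_Q\prod_{i=1}^kw(x_i)1\{x_i\in Q\}.$$

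*Then the average of $G$ over ordered $k$-tuples of distinct units has variance at most*

$$Cn^{-k}h^{-(k-1)d}\cdot h^d\sum_Qc_Q^2.$$

*Proof.* Disjoint tuples have zero covariance. Suppose two tuples share exactly $j\ge1$ units. Their terms have the same mean, so their covariance is at most the expectation of their product. The product vanishes unless all $2k-j$ units lie in one cube. Both $\int_Qwf$ and $\int_Qw^2f$ are at most $4\bar fh^d$, so the covariance is at most

$$h^{-2(k-1)d}\sum_Qc_Q^2(4\bar fh^d)^{2k-j}\le Ch^{-(j-1)d}\cdot h^d\sum_Qc_Q^2.$$

Such pairs of tuples form a fraction at most $Cn^{-j}$ of all pairs. Since $nh^d\le1$, the quantity $n^{-j}h^{-(j-1)d}$ is largest at $j=k$. ∎

**Proposition B.3.** *Let $s\le d/4$ and $u\in\mathcal H$. If $C_0$ is large enough, then for every $P\in\mathcal P$ the interval (5) satisfies*

$$P(\delta\in I(u))\ge1-\alpha/3,\qquad E|I(u)|\le C\|g\|(\|\tau-u\|+\varepsilon_n).$$

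*Proof.* Let $\Delta=\tau-u$, which lies in $H(\beta_\mu,4L)$.

**Mean of the statistic.** Fix a cube $Q$ and a sign, and omit the sign from the notation. Let

$$\Gamma_Q=h^{-d}\int_Qwf\in[\underline f,2\bar f],\qquad T_Q=h^{-2d}E\big[D_{12}1\{X_1,X_2\in Q\}\big].$$

Under the probability density proportional to $wf$ on $Q$, let $e_Q$ and $\Delta_Q$ be the means of $e$ and $\Delta$, and let $\mathrm{Cov}_Q$ denote covariance. Lemma B.1 gives

$$T_Q=2\Gamma_Q^2\big\{e_Q(1-e_Q)\Delta_Q+(1-e_Q)\mathrm{Cov}_Q(e,\Delta)+\mathrm{Cov}_Q(e,\mu_0)\big\}.$$

By the Hölder conditions, both covariances are at most $4L^2h^s$ in absolute value. Overlap then yields

$$|\Delta_Q|\le C(|T_Q|+h^s),\qquad|T_Q|\le C(|\Delta_Q|+h^s).\tag{6}$$

The two pairs in a quadruple are independent, so

$$S:=E\hat S_u=h^d\sum_Q\big\{(T_Q^+)^2+(T_Q^-)^2\big\}.$$

By (4), (6), Cauchy–Schwarz and $h^d\sum_Qg_Q^2=\|g\|^2$,

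$$|E[g\Delta]|=\Big|h^d\sum_Qg_Q(\Gamma_Q^+\Delta_Q^+-\Gamma_Q^-\Delta_Q^-)\Big|\le C\|g\|(S^{1/2}+h^s).\tag{7}$$

Cauchy–Schwarz and (4) also give $(\Delta_Q^\pm)^2\le Ch^{-d}\int_Q\Delta^2$. Hence, by (6),

$$S\le C(\|\Delta\|^2+h^{2s}).\tag{8}$$

**Variances.** The condition $s\le d/4$ implies $nh^d\le1$. Since $|R_i|\le3$, Lemma B.2 applies to each sign with $k=4$ and $c_Q=36$. By the choice of $h$,

$$\mathrm{Var}(\hat S_u)\le Cn^{-4}h^{-3d}\le Ch^{4s}.$$

Also $\mathrm{Var}(\hat\delta_u)\le C\|g\|^2/n\le C\|g\|^2h^{2s}$.

**Coverage and length.** By Chebyshev's inequality, with probability at least $1-\alpha/3$ we have both

$$S\le\hat S_u+Ch^{2s}\qquad\text{and}\qquad|\hat\delta_u-E\hat\delta_u|\le C\|g\|h^s.$$

On this event, (3) and (7) give $\delta\in I(u)$ if $C_0$ is large enough. By Jensen's inequality and (8),

$$E\max\{\hat S_u,0\}^{1/2}\le\big(S+\mathrm{Var}(\hat S_u)^{1/2}\big)^{1/2}\le C(\|\Delta\|+h^s).$$

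The length bound follows because $h^s\le\varepsilon_n$. ∎

The next interval is a histogram version of double cross-fitting (Newey and Robins, 2018).

**Proposition B.4.** *Let $s<d/2$ and $n\ge n_0$. There is an interval $I_0$ of nonrandom length at most $C\|g\|(\log n/n)^{s/d}$ whose coverage is at least $1-\alpha/3$ on $\mathcal P$.*

*Proof.* Take $h=1/\lfloor(n/(C_2\log n))^{1/d}\rfloor$ for a large constant $C_2$. We have

$$\delta=E[g(\hat\tau_1+\hat\tau_2)]-2E[g\mu_1]+2E[g\mu_0].$$

By Chebyshev's inequality, it suffices to estimate each term with mean squared error at most $C\|g\|^2h^{2s}$. Note that $1/n\le h^d\le h^{2s}$, so a sample mean handles the first term. We treat $E[g\mu_1]$; the last term is symmetric.

Use three folds of size $n'=\lfloor n/3\rfloor$. On each cube $Q$:

- let $\tilde\mu$ be the mean outcome of the treated units of fold 1 in $Q$, or zero if there are none;
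- let $\tilde\pi=(N_Q+1)/(N_Q'+1)$, where $N_Q$ counts the units of fold 2 in $Q$ and $N_Q'$ counts the treated ones among them.

The estimator is the average over fold 3 of $g(X)\{\tilde\mu(X)+W\tilde\pi(X)(Y-\tilde\mu(X))\}$.

Let $\mathcal G$ record the cube of every unit in folds 1 and 2, and the treatments in fold 1. Given $\mathcal G$, the values of $\tilde\mu$ and $\tilde\pi$ on all the cubes are mutually independent. Put $\bar e_Q=P(W=1\mid X\in Q)$. Since $N_Q'$ is conditionally binomial, on $Q$ we have

$$E[\tilde\pi\mid\mathcal G]=\frac{1-(1-\bar e_Q)^{N_Q+1}}{\bar e_Q},\qquad E[\tilde\pi^2\mid\mathcal G]\le E\Big[\frac{2(N_Q+1)^2}{(N_Q'+1)(N_Q'+2)}\,\Big|\,\mathcal G\Big]\le\frac2{\bar e_Q^2}.$$

The variance of the estimator given folds 1 and 2 therefore has expectation at most $C\|g\|^2/n$. Its bias given these folds is

$$\mathsf B=\sum_Q\int_Qg(\mu_1-\tilde\mu)(e\tilde\pi-1)f.$$

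Conditional independence gives $\mathrm{Var}(\mathsf B\mid\mathcal G)\le C\sum_Q(\int_Q|g|)^2\le Ch^d\|g\|^2$.

Next put

$$q_Q=1\{\text{fold 1 has no treated unit in }Q\}+(1-\bar e_Q)^{N_Q}.$$

On $Q$, the conditional means of $\mu_1-\tilde\mu$ and $e\tilde\pi-1$ are bounded in absolute value by $C(h^{\beta_\mu}+q_Q)$ and $C(h^{\beta_e}+q_Q)$. Thus

$$|E[\mathsf B\mid\mathcal G]|\le C\sum_Q(h^s+q_Q)\int_Q|g|.$$

For large $C_2$, we have $Eq_Q^2\le2Eq_Q\le4(1-\eta\underline fh^d)^{n'}\le4/n$. Cauchy–Schwarz now gives $E\mathsf B^2\le C\|g\|^2h^{2s}$. ∎

*Proof of Theorem 3.1.* If $s>d/4$, the minimum in the theorem equals its second argument for large $n$, so Proposition B.4 suffices.

Suppose $s\le d/4$. The set $\mathcal H$ is convex, is compact in $L_2$ by the Arzelà–Ascoli theorem, and contains $\tau$. Hence the projections exist and satisfy

$$\|u_j-\tau\|\le\|\hat\tau_j-\tau\|\le(\phi(\hat\tau_j)/\underline f)^{1/2}.$$

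Propositions B.3 and B.4 with a union bound give honesty. The expected length of the intersection is at most the smallest of the three expected lengths. ∎

### B.2 Proof of Theorem 4.1

We first construct a random density level $p$ and a random sign $\sigma$. The sign has positive mean when weighted by the frequency of single units. It has mean zero when weighted by the frequency of pairs, triples, and so on up to a chosen order.

Fix $c_1>0$ with $(1+c_1)^2\le\min\{\bar f,1/\underline f,2\}$.

**Lemma B.5 (Moment matching).** *For each integer $m\ge1$, there is a finitely supported random pair $(p,\sigma)\in[1,1+c_1]\times\{\pm1\}$ with*

$$E[\sigma p]\ge(c_1/11)^m,\qquad E[\sigma p^k]=0\quad\text{for }2\le k\le m+1.$$

*Proof.* Let $p_i=1+c_1i/m$ for $0\le i\le m$, and let $\ell_i$ be the Lagrange basis polynomials for these nodes. Set $\nu_i=\ell_i(0)/p_i$. Interpolating $y^{k-1}$ and evaluating at zero gives $\sum_i\nu_ip_i^k=1\{k=1\}$ for $1\le k\le m+1$. Moreover,

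$$\sum_i|\nu_i|\le\sum_i\frac{(2m/c_1)^m}{i!(m-i)!}=\frac{(4m/c_1)^m}{m!}\le(11/c_1)^m.$$

Give the point $(p_i,\operatorname{sign}\nu_i)$ probability proportional to $|\nu_i|$. ∎

**The laws.** Put $U=2W-1$ and $V=2(Y-W\hat\tau_2(X))$. We use laws under which, given $X=x$, the pair $(U,V)$ takes values in $\{\pm1\}^2$ with probabilities $\{1+Ua(x)+Vb(x)\}/4$. Direct calculation gives

$$e=\frac{1+a}2,\qquad\mu_0=\frac b{2(1-a)},\qquad\mu_1=\hat\tau_2+\frac b{2(1+a)},\qquad\tau-\hat\tau_2=-\frac{ab}{1-a^2}.\tag{9}$$

Fix a Lipschitz function from $[0,1]^d$ to $[0,1]$ that vanishes on the boundary and equals one outside a set of volume at most $1/(4K^2)$. Let $B$ consist of a rescaled copy of it on every cube. For a small constant $c_0\le1/4$, put

$$a_0=c_0h^{\beta_e},\qquad b_0=c_0h^{\beta_\mu},\qquad t=a_0b_0=c_0^2h^s,\qquad\Psi=\frac{B^2}{1-a_0^2B^2}.$$

Then $B^2\le\Psi\le2$. By Cauchy–Schwarz and (c),

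$$\int|g|\Psi\ge\|g\|_1-\frac{\|g\|}{2K}\ge\frac{\|g\|}{2K}.$$

Choose $o_Q\in\{\pm1\}$ with $o_Q\int_Qg\Psi\ge0$, and set $f_0=1+c_11\{o_Qg>0\}$ on $Q$. The positive part of $o_Qg$ carries at least half of $\int_Q|g|\Psi$, so

$$\sum_Qo_Q\int_Qg\Psi f_0\ge\frac{c_1}2\int|g|\Psi\ge\frac{c_1\|g\|}{4K}.\tag{10}$$

Each cube receives labels $p_Q\in[1,1+c_1]$ and $\xi_Q,\zeta_Q\in\{-1,0,1\}$. On $Q$, set

$$a=\xi_Qa_0B,\qquad b=\zeta_Qb_0B,\qquad\tilde f=p_Qf_0.$$

The covariate density is $f=\tilde f/\Lambda$, where $\Lambda=\int\tilde f\in[1,2]$. By (9), $\tau-\hat\tau_2=-\xi_Q\zeta_Qt\Psi$ on $Q$.

**Membership in the model.** Since $1\le\tilde f\le(1+c_1)^2$, Assumption 2.2 holds. Condition (b) gives $|Y|\le1$, and overlap holds for small $c_0$.

Each of $e-1/2$, $\mu_0$ and $\mu_1-\hat\tau_2$ vanishes on the faces of the cubes. With $\beta$ the relevant exponent, each is bounded by $c_0h^\beta$ and has Lipschitz constant at most $Cc_0h^{\beta-1}$. It therefore lies in $H(\beta,Cc_0)$. For small $c_0$, Assumption 2.3 follows from (b). Thus every labeling defines a law in $\mathcal P$.

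**The priors.** Independently on each cube, draw $(p_Q,\sigma_Q)$ from Lemma B.5, a uniform sign $\omega_Q$ and a fair coin, these three draws being independent. Set $(\xi_Q,\zeta_Q)$ as follows.

| Prior | Heads | Tails |
|---|---|---|
| $\Pi_0$ | $(\omega_Q,0)$ | $(0,\omega_Q)$ |
| $\Pi_\pm$ | $(\omega_Q,\mp o_Q\sigma_Q\omega_Q)$ | $(0,0)$ |

Under $\Pi_0$ the two perturbations never share a cube, so $\tau=\hat\tau_2$. Under $\Pi_\pm$ they always occur together, and $\phi(\hat\tau_2)\le4t^2$. Let $\mathbb M_0$ and $\mathbb M_\pm$ be the resulting mixture laws of the $n$ test units.

**Lemma B.6 (Separation).** *Let*

$$\delta_*=\frac{\int g^2f_0}{\int f_0},\qquad\kappa=tE[\sigma p]\sum_Qo_Q\int_Qg\Psi f_0.$$

*Then $\kappa\ge c(c_1/11)^mh^s\|g\|$. Each of the following inequalities fails with prior probability at most $Ch^{d-2s}(11/c_1)^{2m}$:*

$$\delta\ge\delta_*-\kappa/8\ \text{ under }\Pi_0\text{ or }\Pi_-,\qquad\delta\le\delta_*-\kappa/4\ \text{ under }\Pi_+.$$

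*The constants do not depend on $m$ or $h$.*

*Proof.* The bound on $\kappa$ follows from Lemma B.5 and (10). By (2), $\delta-\delta_*=F/\Lambda$, where

$$F=\int\{g^2-\delta_*-2g(\tau-\hat\tau_2)\}\tilde f.$$

By the definition of $\delta_*$, the variable $F$ has mean $0$ under $\Pi_0$ and mean $\mp\kappa$ under $\Pi_\pm$.

The cubes contribute independently to $F$. Since $|g|\le4$ and $\delta_*\le2\|g\|^2\le8\|g\|$, the contribution of $Q$ is at most $C\int_Q(|g|+\|g\|)$ in absolute value. Hence $\mathrm{Var}(F)\le Ch^d\|g\|^2$.

By Chebyshev's inequality, $|F-EF|\le\kappa/8$ except with the stated probability. Both inequalities then follow from $1\le\Lambda\le2$. ∎

**Lemma B.7 (Indistinguishability).** *If $\lambda:=4nh^d\le1$, then for an absolute constant $C$,*

$$\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le C(n\lambda^{m+1})^{1/2}+4/n,$$

$$\mathrm{TV}(\mathbb M_+,\mathbb M_0)\le C(n\lambda^{m+1}+n^4h^{4s+3d})^{1/2}+4/n.$$

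*Proof.* **Poissonization.** Given the labels, consider a Poisson process of points $(X,U,V)$ with intensity $2n\tilde f(x)\{1+Ua(x)+Vb(x)\}/4$. Its size is Poisson with mean at least $2n$, so it is below $n$ with probability at most $2/n$. Otherwise, $n$ of its points chosen at random without replacement form an i.i.d. sample from the labeled law.

At a cost of $4/n$, it therefore suffices to compare the mixtures of these processes. Under each mixture, different cubes are independent.

**The likelihood in one cube.** On $Q$, take as reference the Poisson process with intensity $2nf_0$ and uniform marks. Its mean size is $\lambda_Q=2n\int_Qf_0\le\lambda$. For a configuration of $k$ points, put

$$x_i=a_0B(X_i)U_i,\qquad y_i=b_0B(X_i)V_i.$$

Given the labels, the likelihood ratio with respect to the reference is

$$\exp\{-\lambda_Q(p-1)\}\,p^k\prod_{i=1}^k(1+\xi x_i+\zeta y_i)\ \ge\ \exp(-\lambda_Q)\,2^{-k}.\tag{11}$$

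Let $\mathcal L_0$ and $\mathcal L_\pm$ be its prior averages. Averaging over the sign $\omega$ gives

$$E_\omega\prod_i\{1+\omega(x_i\mp o_Q\sigma y_i)\}=\sum_{J,J'}(\mp o_Q\sigma)^{|J'|}\prod_{i\in J}x_i\prod_{i\in J'}y_i,$$

where $J,J'\subset\{1,\dots,k\}$ are disjoint and $|J|+|J'|$ is even.

Consider the terms in which $J$ or $J'$ is empty, together with the term $1$ that tails contributes under $\Pi_\pm$. They add up to

$$E_\omega\prod_i(1+\omega x_i)+E_\omega\prod_i(1+\omega y_i),$$

which is exactly what heads and tails contribute under $\Pi_0$. Consequently

$$\mathcal L_\pm-\mathcal L_0=\tfrac12\big(M_k\Sigma_{\rm even}\mp o_QM_k'\Sigma_{\rm odd}\big),\tag{12}$$

where

$$M_k=E\big[\exp\{-\lambda_Q(p-1)\}p^k\big],\qquad M_k'=E\big[\sigma\exp\{-\lambda_Q(p-1)\}p^k\big].$$

Here $\Sigma_{\rm even}$ and $\Sigma_{\rm odd}$ are the sums of $\prod_Jx_i\prod_{J'}y_i$ over disjoint *nonempty* sets whose sizes are both even and both odd, respectively. There are at most $3^k$ pairs of sets, and $|x_i|\le a_0\le1$, $|y_i|\le b_0\le1$. Hence

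$$|\Sigma_{\rm even}|\le3^kt^21\{k\ge4\},\qquad|\Sigma_{\rm odd}|\le3^kt\,1\{k\ge2\}.\tag{13}$$

Both $|M_k|$ and $|M_k'|$ are at most $2^k$. For $2\le k\le m+1$, expand the exponential in $M_k'$ to degree $m+1-k$ in $p-1$. After multiplication by $p^k$, the polynomial part involves only $p^k,\dots,p^{m+1}$, so it contributes zero by Lemma B.5. The Taylor remainder is at most $\lambda^{m+2-k}$ in absolute value. Thus, for all $k\ge2$,

$$|M_k'|\le2^k\lambda^{(m+2-k)_+}.\tag{14}$$

**Summing over cubes.** Let $\mathcal L,\mathcal L'$ be any two of the three averaged likelihoods. By (11), the chi-squared divergence between their laws on $Q$ is at most

$$\sum_{k\ge0}\frac{(2\lambda)^k}{k!}\ \sup_{k\text{ points}}|\mathcal L-\mathcal L'|^2.$$

Insert (12)–(14), and use $k+2(m+2-k)_+\ge m+2$ and $\lambda\le1$. The series is at most

- $\exp(72)\,t^2\lambda^{m+2}$ for the pair $(\mathcal L_+,\mathcal L_-)$;
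- $\exp(72)\,(t^2\lambda^{m+2}+t^4\lambda^4)$ for the pair $(\mathcal L_+,\mathcal L_0)$.

Kullback–Leibler divergence is bounded by chi-squared divergence and adds over the $h^{-d}$ cubes. Finally,

$$h^{-d}t^2\lambda^{m+2}\le4n\lambda^{m+1},\qquad h^{-d}t^4\lambda^4\le256\,n^4h^{4s+3d}.$$

Pinsker's inequality completes the proof. ∎

*Proof of Theorem 4.1.* **Choice of parameters.** Write $\rho=\rho_n(\varepsilon)$, and take $h=1/\lceil\theta^{-1}\rho^{-1/s}\rceil$ with $\theta\in(0,1]$. Since $\rho\le n^{-s/d}$,

$$\tfrac12\theta\rho^{1/s}\le h\le\theta\rho^{1/s}\le\theta n^{-1/d}.$$

For the first assertion, choose $\theta=\exp(-\sqrt{\log n})$ and $m=\lceil2\sqrt{\log n}\rceil$. Then $\lambda\le4\theta\to0$ and $n\lambda^{m+1}\le4^{m+1}/n\to0$.

Under (d), let $\theta$ be a small constant and put $r'=\min\{r,4s/(4s+3d)\}>s/d$. For large $n$ we have $\rho=\varepsilon+\varepsilon_n\le2n^{-r'}$, so $\lambda\le Cn^{1-r'd/s}\to0$. Choose a constant $m\ge1$ with $(m+1)(r'd/s-1)>1$. Again $n\lambda^{m+1}\to0$.

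In both cases, the failure probabilities in Lemma B.6 tend to zero, because $h\le n^{-1/d}$, $s<d/2$ and $m=O(\sqrt{\log n})$. For $n\ge n_0$ they are at most $\alpha/2$. The same lemma gives

$$\kappa\ge\exp(-C\sqrt{\log n})\|g\|\rho\quad\text{in the first case},\qquad\kappa\ge c\|g\|(\varepsilon+\varepsilon_n)\quad\text{under (d)}.\tag{15}$$

**Choice of the prior to compare with $\Pi_+$.**

- If $\varepsilon\ge\varepsilon_n$, take $\Pi'=\Pi_-$. Here $\rho\le2\varepsilon$, so $2t\le2c_0^2\rho\le\varepsilon$.
- If $\varepsilon<\varepsilon_n$, take $\Pi'=\Pi_0$. Here $\rho\le2\varepsilon_n$, so $n^4h^{4s+3d}\le C\theta^{4s+3d}$.

Either way, $\Pi'$ is supported on laws with $\phi(\hat\tau_2)\le\varepsilon^2$. Let $\mathbb M'$ be its mixture law. By Lemma B.7, if the constant $\theta$ under (d) is small enough, then for $n\ge n_0$,

$$\mathrm{TV}(\mathbb M',\mathbb M_+)\le\alpha/2.\tag{16}$$

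**Conclusion.** By honesty and Lemma B.6, $I$ meets $[\delta_*-\kappa/8,\infty)$ with $\mathbb M'$-probability at least $1-3\alpha/2$. Likewise, $I$ meets $(-\infty,\delta_*-\kappa/4]$ with $\mathbb M_+$-probability at least $1-3\alpha/2$. By (16), this second event has $\mathbb M'$-probability at least $1-2\alpha$.

Both events therefore occur with $\mathbb M'$-probability at least $1-7\alpha/2\ge1/8$, and then $|I|\ge\kappa/8$. So some law in the support of $\Pi'$ has $E|I|\ge\kappa/64$. The theorem follows from (15). ∎

### B.3 Proof of Corollary 4.2

**Part (i).** Let $I$ be the output of Algorithm 1. If $I$ is nonempty, name $\hat\tau_2$ when $I\subset(0,\infty)$ and $\hat\tau_1$ when $I\subset(-\infty,0)$. Abstain in all other cases. A wrong answer implies $\delta\notin I$, so the rule is trustworthy.

By symmetry, suppose $\phi_{\min}=\phi(\hat\tau_2)$. If the constant in the hypothesis is large, then (2) and Cauchy–Schwarz give $\delta\ge\underline f\|g\|^2/2$. Theorem 3.1 and Markov's inequality then give $P(|I|\ge\delta)\le\alpha$. The rule names $\hat\tau_2$ whenever $\delta\in I$ and $|I|<\delta$.

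**Part (ii).** Use the proof of Theorem 4.1 under (d) with $\varepsilon=0$, so that $\Pi'=\Pi_0$. We have $\delta_*\le2\|g\|^2$ and $\kappa\ge c\|g\|\varepsilon_n$. If $\|g\|$ is at most a small enough multiple of $\varepsilon_n$, then $\delta_*-\kappa/4<0$.

Thus $\hat\tau_2$ is strictly worse with $\Pi_+$-probability at least $1-\alpha/2$. A trustworthy rule names it with $\mathbb M_+$-probability at most $3\alpha/2$, and by (16) with $\mathbb M_0$-probability at most $2\alpha$. The same bound then holds at some law in the support of $\Pi_0$, where $\tau=\hat\tau_2$.

**Part (iii).** We use close pairs, following Robins et al. (2008). Take $u=(\hat\tau_1+\hat\tau_2)/2$ and $h=1/\lceil n^{2/(2s+d)}\rceil$, so that $nh^d\le1$. Let

$$\hat T=\frac{h^{-d}}{n(n-1)}\sum_{i,j}\{g(X_i)+g(X_j)\}(W_i-W_j)(R_i-R_j),$$

summed over ordered pairs of distinct units in a common cube. Name $\hat\tau_1$ if $\hat T>0$, and $\hat\tau_2$ otherwise.

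Suppose $\tau=\hat\tau_1$, so that $\Delta=g/2$ in Lemma B.1. Let $v_Q$ be the value of $e(1-e)$ at the center of $Q$. On $Q\times Q$ we have $e(1-e')=v_Q+O(h^{\beta_e})$, so

$$E\hat T=h^{-d}\sum_Q\frac{v_Q}2\iint_{Q\times Q}(g+g')^2ff'+O\big(h^{\beta_e}\|g\|^2+h^s\|g\|\big).$$

The double integral is at least $2\int_Qf\int_Qg^2f$. Hence $E\hat T\ge c\|g\|^2-Ch^s\|g\|$ for $n\ge n_0$.

Apply Lemma B.2 with $k=2$, $w=w_++w_--1$ and $c_Q=6g_Q$. It gives

$$\mathrm{Var}(\hat T)\le C\|g\|^2n^{-2}h^{-d}\le C\|g\|^2h^{2s}.$$

By Chebyshev's inequality, $P(\hat T>0)\ge1-\alpha$ once $\|g\|\ge Ch^s$. The case $\tau=\hat\tau_2$ is the same with $\Delta=-g/2$. ∎
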